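# Nearest-Neighbor Conditional Independence Testing for Mixed Data: Exact Detection Rates and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence tests built on $k$-nearest-neighbor ($k$-NN) estimates of conditional mutual information (CMI) are widely used in causal discovery. Their power depends strongly on $k$, which in practice is a fixed fraction of the sample size. We determine this dependence. Suppose there are $n$ samples, $m$ categories and $d$ numeric coordinates, with $s$-Hölder densities ($s\le1$) bounded away from zero on a cube. For $k$ above a constant and $km=o(n)$, the smallest CMI that the statistic detects uniformly has exact order
$$(nk)^{-1/2}+(km/n)^{2s/d}.$$
If $m\le n^{1-d/(4s)}$, the best $k$ attains the minimax rate over all tests, with no logarithmic loss. For two scalar variables with Lipschitz densities and a categorical condition, that choice is $k\asymp(n/m^2)^{1/3}$. In contrast, every fixed fraction gives an inconsistent test, whose power tends to zero against some smooth alternative.

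## 1 Introduction

Constraint-based causal discovery removes an edge whenever a conditional independence test (CIT) fails to reject. The weakest dependence that the test reliably detects therefore determines which causal links can be recovered. A popular non-parametric CIT combines a $k$-NN estimate of CMI with permutations (Runge 2018). Popescu, Gerhardus and Runge (2023) adapt it to mixed continuous-categorical data by searching for neighbors only within a category.

They find empirically that $k$ has a decisive effect on power, and they recommend a fixed fraction of the smallest cluster size. As they note, their consistency theorems instead require $k/n\to0$. This leaves open whether the recommended test is consistent, which $k$ is best, and whether a different statistic could detect weaker dependence.

Our contributions are (1) a finite-sample comparison of the estimator with the oracle log-likelihood ratio, uniform in $k$ and in the number of categories, (2) the exact detection rate of the statistic as a function of $k$, (3) its minimax optimality for a suitable $k$, and (4) a proof that every fixed-fraction rule is inconsistent.

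## 2 Background and related work

### 2.1 Preliminaries

Let $X$ and $Y$ be numeric, of dimensions $d_X,d_Y\ge1$. The condition $Z$ consists of a label in $\{1,\dots,m\}$ and $d_Z\ge0$ numeric coordinates. Samples with the same label form a *cluster*. We collect all numeric coordinates in $W\in[0,1]^d$, where $d=d_X+d_Y+d_Z$, and use the maximum norm.

Fix $s\in(0,1]$, $L\ge1$ and $\Lambda>1$. The class $\mathcal P$ contains the laws for which the density $p$ of $W$ given each label satisfies
$$\Lambda^{-1}\le p\le\Lambda,\qquad |p(w)-p(w')|\le L\|w-w'\|^s.$$
The label probabilities are arbitrary, and different clusters may have unrelated densities.

The letter $S$ ranges over the numeric subspaces $XYZ,XZ,YZ,Z$, which carry the signs $e_S=+1,-1,-1,+1$. We write $d_S$, $\|\cdot\|_S$ and $p_S$ for their dimensions, norms and within-cluster marginal densities. The CMI is
$$I=I(X;Y\mid Z)=\mathbb E\,\iota,\qquad \iota=\sum_S e_S\log p_S(W).$$
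A sequence of tests *detects* $\epsilon_n$ if both of the following tend to zero: its maximal type I error over $\{P\in\mathcal P:I=0\}$, and its maximal type II error over $\{P\in\mathcal P:I\ge\epsilon_n\}$. Both $m$ and $k$ may depend on $n$.

### 2.2 CMI estimation with nearest neighbors

**KSG and FP estimators.** Kraskov, Stögbauer and Grassberger (2004) estimate mutual information by counting neighbors in each subspace at the $k$-NN radius of the joint space. Frenzel and Pompe (2007) extend this to CMI. Gao, Oh and Viswanath (2018) bound the bias and variance of KSG for fixed $k$, and Zhao and Lai (2020) and Gorle and Weissman (2026) study its bias further. A variance bound of order $1/n$ cannot establish power below $I\asymp n^{-1/2}$.

**Estimators for mixed data.** Mesner and Shalizi (2021) use the discrete metric on labels, and Zan et al. (2022) add up cluster-wise entropy estimates. The MS$_{0-\infty}$ estimator of Popescu et al. (2023) puts different clusters at infinite distance. All three use a $k$ proportional to a sample or cluster size.

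### 2.3 Power of non-parametric tests

**Nearest-neighbor tests.** Berrett and Samworth (2019), building on Berrett, Samworth and Yuan (2019), show that a test based on weighted entropy estimators can detect mutual information $o(n^{-1/2})$. Lin and Han (2023) show that many neighbors improve the power of Chatterjee's correlation. Bhattacharya (2020) finds direction-dependent detection thresholds for $k$-NN two-sample tests.

**Minimax tests.** Optimal rates are attained by purpose-built U-statistics, both for independence (Berrett, Kontoyiannis and Samworth 2021) and for conditional independence (Neykov, Balakrishnan and Wasserman 2021; Kim et al. 2022). Recent work studies local permutations with adaptive bins (Chen, Hore and Barber 2026) and debiased kernel statistics for mixed data (Gao, Gan and Ghosal 2026). We know of no earlier exact detection rate or testing optimality result for the KSG, FP or MS$_{0-\infty}$ statistics.

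## 3 Detection rates of the estimator

### 3.1 Motivation: Two effects of the number of neighbors

Under conditional independence, each local term of the estimator has variance about $1/k$ and is correlated with about $k$ other terms. This suggests a total variance of order $1/n$ for every $k$, and hence no benefit from more neighbors. We show that the leading fluctuations cancel.

A large $k$ also smooths the density. The smoothed CMI can be negative under dependence, which defeats a one-sided test. The best $k$ balances these two effects.

### 3.2 Definition and intuition

Let $\rho_i$ be the distance from $W_i$ to its $k$-th nearest neighbor in its cluster. Let $N_{S,i}$ count the other points of that cluster at $S$-distance less than $\rho_i$. Define
$$\hat I_k=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i=\sum_S e_S\,\psi(N_{S,i}+1),$$
where $\psi$ is the digamma function. In clusters with at most $k$ points, set $\xi_i=0$. This is MS$_{0-\infty}$ with the strict counts of KSG and FP. For $m=1$ it is exactly the FP estimator.

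The cancellation comes from a counting identity. The in-degrees of the $k$-NN graph always sum to $nk$, while the mean in-degree of a new point is the total probability mass of the $k$-NN balls. This forces the total mass to be far more stable than its individual terms suggest.

### 3.3 Theoretical guarantees

Put
$$\tau=(nk)^{-1/2}+L^2(km/n)^{2s/d}.$$
The constants $k_0,C_0,C_1$ below depend only on $d$ and $\Lambda$.

**Theorem 1 (oracle approximation).** For all $n,m$, all $k\ge k_0$ and all $P\in\mathcal P$,
$$\mathbb E\Big[\Big(\hat I_k-\frac1n\sum_{i=1}^n\iota_i\Big)^2\ \Big|\ \text{labels}\Big]\le C_0^2\tau^2 .$$

Under the null hypothesis $\iota=0$, so Theorem 1 gives a critical value. For $d_Z=0$, one can instead permute $Y$ uniformly within clusters and use the p-value $\Pr(\hat I_k^\pi\ge\hat I_k\mid\text{data})$.

**Theorem 2 (power).** Let $k\ge k_0$ and $\alpha\in(0,1)$.

- The test rejecting when $\hat I_k>C_0\tau/\sqrt\alpha$ has level $\alpha$ on $\mathcal P$.
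- If $d_Z=0$, the permutation test has level $\alpha$ for every null law.

At every $P\in\mathcal P$ with $I>0$, both tests have type II error at most $C_1\alpha^{-1}\sqrt{\tau/I}$.

**Theorem 3 (exact rate and optimality).**

(a) Let $k\ge k_0$ and $km/n\to0$. If $\epsilon_n/\tau\to\infty$, there are critical values $t_n$ for which the tests $\{\hat I_k>t_n\}$ detect $\epsilon_n$. If $\epsilon_n/\tau\to0$, there are none.

(b) Let $m\le n^{1-d/(4s)}$, and put
$$k^*=\Big(\frac{n^{4s-d}}{m^{4s}}\Big)^{1/(4s+d)},\qquad \epsilon^*=\Big(\frac m{n^2}\Big)^{2s/(4s+d)} .$$
Then $k=\lceil k_0k^*\rceil$ gives $\tau\asymp\epsilon^*$, and no sequence of tests of any kind detects $\epsilon_n=o(\epsilon^*)$.

For scalar $X,Y$ and Lipschitz densities, part (b) reads as follows.

| Numeric conditions | Categories | Optimal order of $k$ | Minimax detectable CMI |
|---|---|---|---|
| 0 | $m\le n^{1/2}$ | $(n/m^2)^{1/3}$ | $(m/n^2)^{1/3}$ |
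| 1 | $m\le n^{1/4}$ | $(n/m^4)^{1/7}$ | $(m/n^2)^{2/7}$ |

For $m=1$, the square root of the last entry is $n^{-2/7}$. This is the total variation rate that Neykov et al. (2021) obtain with binned U-statistics on a related class.

**Theorem 4 (fixed fractions are inconsistent).** Let $d_X=d_Y=1$ and $d_Z=0$, and fix $m$ and any $k_c\in(0,1)$. Let $k=\lfloor k_c(n_{\min}-1)\rfloor$, where $n_{\min}$ is the smallest cluster size. There is a law with a smooth positive density and $I>0$ under which the permutation p-value tends to one in probability. This holds for $\hat I_k$ and for the original MS$_{0-\infty}$, with no preprocessing, standardization, scaling to $(0,1)$ or ranks.

**Remark (counting convention).** The original MS$_{0-\infty}$ uses closed balls and omits the $+1$. Theorem 1 holds for it after adding $k^{-1}(km/n)^{\min(d_X,d_Y)/d}$ to $\tau$. This does not change the order of $\tau$ if $d_Z=0$, $d_X=d_Y$ and $m$ is bounded.

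All proofs are in the Supplementary Material.

## 4 Discussion and conclusion

In the range of Theorem 3(b), the plain nearest-neighbor statistic is rate optimal without weights or sample splitting. The optimal fraction $k^*m/n=(m/n^2)^{d/(4s+d)}$ increases with the number of clusters and decreases with the sample size. This agrees in direction with the empirical advice of Popescu et al., but the fraction must tend to zero.

For categorical $Z$, the choice of $k$ can be avoided. By Theorem 2, a Bonferroni combination of the permutation tests with $k=k_0,2k_0,4k_0,\ldots\le n$ loses at most a factor of order $\log^2n$ against the best $k$.

The results have limits. They assume densities bounded below and $s\le1$, and optimality is proved only for $d\le4s$. For numeric $Z$, the critical value depends on the class constants, and we do not analyze local permutations. Some restriction on the null is unavoidable there (Shah and Peters 2020). Finally, the rates are worst-case, so a larger $k$ can be better against a particular alternative.

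## References

- Berrett, Kontoyiannis, Samworth (2021). Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.* 49.
- Berrett, Samworth (2019). Nonparametric independence testing via mutual information. *Biometrika* 106.
- Berrett, Samworth, Yuan (2019). Efficient multivariate entropy estimation via k-nearest neighbour distances. *Ann. Statist.* 47.
- Bhattacharya (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* 48.
- Chen, Hore, Barber (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.
- Frenzel, Pompe (2007). Partial mutual information for coupling analysis of multivariate time series. *Phys. Rev. Lett.* 99.
- Gao, Gan, Ghosal (2026). MixCIT: a kernel based local-polynomial debiased test for conditional independence on mixed-type data. arXiv:2607.12830.
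- Gao, Oh, Viswanath (2018). Demystifying fixed k-nearest neighbor information estimators. *IEEE Trans. Inf. Theory* 64.
- Gorle, Weissman (2026). A Poisson transition and bias law for KSG mutual-information estimation. arXiv:2610.37941.
- Han, Niles-Weed (2024). Approximate independence of permutation mixtures. Preprint.
- Ingster (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.
- Kim, Neykov, Balakrishnan, Wasserman (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50.
- Kraskov, Stögbauer, Grassberger (2004). Estimating mutual information. *Phys. Rev. E* 69.
- Lin, Han (2023). On boosting the power of Chatterjee's rank correlation. *Biometrika* 110.
- Mesner, Shalizi (2021). Conditional mutual information estimation for mixed, discrete and continuous data. *IEEE Trans. Inf. Theory* 67.
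- Neykov, Balakrishnan, Wasserman (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.
- Popescu, Gerhardus, Runge (2023). Non-parametric conditional independence testing for mixed continuous-categorical variables. arXiv:2310.11132.
- Rogers, Wagner (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6.
- Runge (2018). Conditional independence testing based on a nearest-neighbor estimator of conditional mutual information. *AISTATS*.
- Shah, Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- Stone (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Zan, Meynaoui, Assaad, Devijver, Gaussier (2022). A conditional mutual information estimator for mixed data and an associated conditional independence test. *Entropy* 24.
- Zhao, Lai (2020). Analysis of KNN information estimators for smooth distributions. *IEEE Trans. Inf. Theory* 66.

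---

# Supplementary Material

## A Proof of Theorem 1

The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d$ and $\Lambda$. In A.1–A.3 there is a single cluster, with $n$ points and density $p$. Put
$$r=(k/n)^{1/d},\qquad \eta=Lr^s.$$
In these subsections we assume that $k\ge k_0$ and that $\eta$ is below a small constant. In particular, $r\le\eta$.

### A.1 Notation and moment bounds

We drop the index $S$ when $S=XYZ$, and call the other subspaces *proper*. If $d_Z=0$, the terms with $S=Z$ in (2) below vanish, and we omit that subspace.

Let $V_S(w,t)$ and $P_S(w,t)$ be the volume and mass of the $S$-ball of radius $t$ around $w$, intersected with the cube. Put $\bar p_S=P_S/V_S$. For $t\le1$, each side of this box has length between $t$ and $2t$. For $t<1/2$, that length has derivative 1 or 2. Hence, as functions of $t$,
$$P_S\asymp t^{d_S},\qquad \mathrm d\log P_S\asymp\mathrm d\log V_S\lesssim\mathrm d\log P,\qquad \mathrm d\log P\asymp\mathrm d\log t\ \ (t<\tfrac12).\tag{1}$$

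Define $r_u(w)$ by $P(w,r_u(w))=u$. Put $r_*=r_{k/n}$ and $\mu_S=nP_S(w,r_*(w))\asymp kr^{d_S-d}$. Since $\sum_Se_S\log V_S=0$,
$$\xi_i=G(W_i,\rho_i)+\sum_Se_SM_{S,i},\tag{2}$$
where
$$G=\sum_Se_S\log\bar p_S,\qquad M_{S,i}=\psi(N_{S,i}+1)-\psi(n)-\log P_S(W_i,\rho_i).$$

Write $A=\mathcal O(a)$ if $\|A\|_{L^q}\le C_qa$ for every fixed $q$, once $k$ is large enough in terms of $q$. Such bounds multiply by Hölder's inequality. Only finitely many $q$ are used, so one $k_0$ suffices.

**Lemma 5.** Fix $w$ and take $n-O(1)$ independent points with density $p$. Let $\rho_{(j)}$ be the $j$-th smallest distance to $w$, let $U_{(j)}=P(w,\rho_{(j)})$, and let $N_S(t)$ count the points at $S$-distance less than $t$. For $j=k+O(1)$, uniformly in $w$:

1. $\Pr(|\log(\rho_{(j)}/r_*)|\ge\delta)\lesssim e^{-c\sqrt k\delta}$, $\ \rho_{(j)}=\mathcal O(r)$, and $\log(U_{(j)}/U_{(j-1)})=\mathcal O(1/k)$.
2. The ratios $nP_S(w,\rho_{(j)})/\mu_S$ and $(N_S(\rho_{(j)})+1)/\mu_S$, and their reciprocals, are $1+\mathcal O(k^{-1/2})$.

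In particular, $M_{S,i}=\mathcal O(k^{-1/2})$. The lemma needs only $r$, and not $\eta$, to be small.

*Proof.* The $U_{(j)}$ are uniform order statistics. Thus $(j-1)\log(U_{(j)}/U_{(j-1)})$ is standard exponential, and Chernoff's bound gives
$$\Pr(|\log(nU_{(j)}/k)|\ge\delta)\lesssim e^{-c\sqrt k\delta}.$$
By (1) and $r_*\le1/4$, both $|\log(\rho_{(j)}/r_*)|$ and $|\log(nP_S/\mu_S)|$ are at most $C|\log(nU_{(j)}/k)|$. This proves everything except the claim about counts.

Given $U=U_{(j)}$, we have $N_S+1=k+O(1)+B$. Here $B$ is binomial with $n'=n-k+O(1)$ trials and success probability $(P_S-U)/(1-U)$. Moreover,
$$\big(n'/(n(1-U))\big)^{\pm1}=1+\mathcal O(\sqrt k/n).\tag{3}$$
So the conditional mean $\lambda$ of $B$ satisfies $((k+\lambda)/(nP_S))^{\pm1}=1+\mathcal O(k^{-1/2})$. The binomial bounds $\|B-\lambda\|_q\le C_q(1+\sqrt\lambda)$ and $\|(k+\lambda)/(k+B)\|_q\le C_q$ finish the proof. ∎

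### A.2 The mean

Put $\eta_u=Lu^{s/d}$ and
$$\Phi(u)=\int G(w,r_u(w))\,p(w)\,\mathrm dw.$$
For points $v,v'$ of the cube that agree outside $S$, put
$$K_u(v,v')=p(v)\,\frac{\mathbf 1\{\|v-v'\|<r_u(v)\}}{V_S(v,r_u(v))}.$$
This is a probability density for the measure $\mathrm dv\,\mathrm dv'_S$, which is symmetric in $v,v'$.

**Lemma 6.** For all $u\in(0,1)$, we have $\iint|K_u(v,v')-K_u(v',v)|\lesssim\eta_u$ and $|\Phi(u)-I|\lesssim\eta_u^2$.

*Proof.* Both left-hand sides are bounded, so assume that $\eta_u$ is small. Let $t=u^{1/d}$. The kernel is $O(t^{-d_S})$ and is supported on $\|v-v'\|\lesssim t$. Pairs within $O(t)$ of the boundary therefore contribute $O(t)$.

If $\|v-v'\|\lesssim t$ and the balls of mass $u$ around both points lie inside the cube, then the identity $(2r_u)^d\bar p=u$ gives
$$r_u(v')=r_u(v)(1+O(\eta_u)).\tag{4}$$
For such pairs the two kernels differ by $O(\eta_ut^{-d_S})$, except when $v'_S$ lies in a shell of volume $O(\eta_ut^{d_S})$. This proves the first claim.

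The function $\log p_S$ oscillates by $O(\eta_u)$ on each ball. Exchanging the logarithm and the ball average thus costs $O(\eta_u^2)$, so
$$\int p(v)\log\frac{\bar p_S(v,r_u(v))}{p_S(v)}\,\mathrm dv=\iint K_u(v,v')\log\frac{p_S(v')}{p_S(v)}+O(\eta_u^2).$$
The last logarithm is antisymmetric and of size $O(\eta_u)$. By the first claim, the double integral is $O(\eta_u^2)$. Now sum over $S$. ∎

**Lemma 7.** With $U\sim\mathrm{Beta}(k,n-k)$,
$$\mathbb E\xi_1=\mathbb E\Phi(U)+O(\eta r/k)=I+O(\eta^2).$$
If $p\equiv1$, then $\mathbb E\xi_1=0$ for all $k<n$.

*Proof.* The mass $U=P(W_1,\rho_1)$ has this beta law and is independent of $W_1$. Hence $\mathbb EG(W_1,\rho_1)=\mathbb E\Phi(U)$ and $\mathbb EM_{XYZ,1}=0$.

Fix a proper $S$ and condition on $W_1=w$. Let $D$ and $D^S$ be the full distance and the $S$-distance from $w$ to another sample point. Put
$$\gamma(t)=\Pr(D\le t\mid D^S=t),\qquad \gamma^\circ(t)=\Pr(D<t\mid D^S<t).$$
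Let $N^-(t)$ and $N_S^-(t)$ be the counts among $n-2$ points. With an independent $\beta\sim\mathrm{Bernoulli}(g)$, define
$$f_t(g)=(n-1)\,\mathbb E\,\frac{\mathbf 1\{N^-(t)+\beta\ge k\}}{N_S^-(t)+1}.$$

The quantity $\psi(n)-\psi(N_{S,1}+1)$ is the sum of the reciprocal $S$-distance ranks of the points with $D^S\ge\rho_1$. Conditioning on each such distance shows that its mean is $\int f_t(\gamma(t))\,\mathrm dP_S(t)$.

Next, divide $\mathbf 1\{\rho_1<t\}$ equally among the points with $D^S<t$. This gives $\Pr(\rho_1<t)=P_S(t)f_t(\gamma^\circ(t))$, and so
$$-\mathbb E\log P_S(\rho_1)=\int\Pr(\rho_1<t)\,\mathrm d\log P_S(t)=\int f_t(\gamma^\circ(t))\,\mathrm dP_S(t).$$
Subtracting,
$$\mathbb EM_{S,1}=(n-1)\int(\gamma^\circ-\gamma)(t)\ \mathbb E\,\frac{\mathbf 1\{N^-(t)=k-1\}}{N_S^-(t)+1}\,\mathrm dP_S(t).\tag{5}$$

Both $\gamma$ and $\gamma^\circ$ are averages of $\Pr(\|W-w\|_{S^c}\le t\mid W_S=v_S)$ over points $v_S$ within distance $t$ of $w_S$. Since $S^c$ is nonempty, $|\gamma^\circ-\gamma|\lesssim Lt^{s+1}$. If $p\equiv1$, then $\gamma=\gamma^\circ$ and $G=0$, which proves the last claim.

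For $t\le1/4$ we have $P_S-P\gtrsim P_S$. The bound $\mathbb E(1+\mathrm{Bin}(j,q))^{-1}\le((j+1)q)^{-1}$ then gives
$$\mathbb E[(N_S^-+1)^{-1}\mid N^-=k-1]\lesssim(nP_S)^{-1}.$$
By (1) and Lemma 5, this range contributes at most
$$CL\,\mathbb E\big[\rho_{(k)}^{s+1}\log(U_{(k)}/U_{(k-1)})\big]\lesssim\eta r/k$$
to (5). The range $t>1/4$ contributes at most $n\Pr(N^-(1/4)<k)\lesssim ne^{-cn}\lesssim1/n\le\eta r/k$. Lemma 6 gives the second equality of the lemma. ∎

### A.3 The variance

**Lemma 8.** Compute radii and counts from $W_1,\dots,W_{n-1}$, and put
$$T_S(w)=\sum_{i<n}\frac{\mathbf 1\{\|w-W_i\|_S<\rho_i\}}{N_{S,i}+1}.$$
Then $\mathbb E(T_S(W_n)-1)^2\lesssim1/k+\eta$.

*Proof.* Fix $w$. Call the summands $t_i$, and compare them with the independent variables
$$t_i^\circ=\mathbf 1\{\|w-W_i\|_S<r_*(W_i)\}/\mu_S(W_i).$$
The sum of the $t_i^\circ$ has variance $O(1/k)$. Its mean is $a_S(w)/p_S(w)+O(\eta)$, where $a_S$ is the $v'_S$-marginal of $K_{k/n}(v,v')$ and is bounded. The same marginal of $K_{k/n}(v',v)$ is $p_S$, so Lemma 6 gives $\int|a_S-p_S|\lesssim\eta$. Thus $\sum_it_i^\circ$ satisfies the claimed bound.

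Put $\delta(v)=|\log(\|w-v\|_S/r_*(v))|$ and condition on $W_1,W_2$. The radius $\rho_1$ lies between the radii $\rho_{(k-1)}$ and $\rho_{(k)}$ computed from the remaining points. The count $N_{S,1}$ is sandwiched in the same way, up to one. By Lemma 5, the conditional $L^2$ norm of $t_1-t_1^\circ$ is at most $b(W_1)$, where
$$b(v)=\frac{C}{nr^{d_S}}\Big(k^{-1/2}\mathbf 1\{\|w-v\|_S<r_*(v)\}+e^{-c\sqrt k\,\delta(v)}\Big).$$
Applying the conditional Cauchy–Schwarz inequality to each pair gives
$$\mathbb E\Big(\sum_i(t_i-t_i^\circ)\Big)^2\le n\int b^2p+\Big(n\int bp\Big)^2.$$

For every $w$ and $x\ge0$, $\Pr(\delta(W)\le x)\lesssim e^{dx}r^{d_S}$. Hence $n\int bp\lesssim1$ and $n\int b^2p\lesssim1/k$.

Now let $w$ be at distance at least $Cr$ from the boundary, and let $x\le1$. We claim that $\Pr(\delta(W)\le x)\lesssim(x+\eta)r^{d_S}$. Points $v$ with $v_{S^c}$ within $Cr$ of the boundary contribute $O(r^{d_S+1})$. For the others, (4) gives $r_*(v)=r_*(w_S,v_{S^c})(1+O(\eta))$, and integrating first over $v_S$ proves the claim.

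For such $w$ it follows that $n\int bp\lesssim k^{-1/2}+\eta$. The remaining $w$ have probability $O(r)$. ∎

**Lemma 9.** $\operatorname{Var}\sum_i(\xi_i-\iota_i)\lesssim n(1/k+\eta)$.

*Proof.* We bound the sums in (2) separately, using two tools.

For such a sum $F$, let $F^-$ be the same sum computed without $W_n$, with $k$ and all numerical constants unchanged. The Efron–Stein inequality gives
$$\operatorname{Var}F\le n\,\mathbb E(F-F^--c_F)^2$$
for any constant $c_F$.

Let $B_i$ be the $k$-NN ball of $W_i$ before $W_n$ is inserted. Almost surely, $W_n$ lies in at most $2^dk$ of these balls (Stone 1977). Indeed, among $k+1$ centers in one orthant around $W_n$, the farthest is closer to the other $k$ than to $W_n$. Suppose that exchangeable quantities $\delta_i$ satisfy $\delta_i=\mathcal O(a)$ when $W_n$ is drawn from $p$ restricted to $B_i$. Since $B_i$ has mass $\mathcal O(k/n)$,
$$\mathbb E\Big(\sum_{i:W_n\in B_i}\delta_i\Big)^2\le2^dkn\,\mathbb E[\mathbf 1\{W_n\in B_1\}\delta_1^2]\lesssim k^2a^2.\tag{6}$$

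If $W_n\in B_i$, the radius of $W_i$ drops from $\rho_{(k)}$ to $\rho'=\max(\rho_{(k-1)},\|W_n-W_i\|)$. Otherwise it is unchanged.

*Step 1: the sum of the $G(W_i,\rho_i)-\iota_i$.* The new summand is $\mathcal O(\eta)$. Differentiating the ball averages and using (1) gives $|\mathrm dG|\lesssim Lt^s\,\mathrm d\log P$. So each affected summand changes by $\mathcal O(\eta/k)$. By (6), the variance is $O(n\eta^2)$.

*Step 2: the sum of the $M_{S,i}$ for a proper $S$.* Here $\mu_S\gtrsim k/r$. Suppose that $W_n\in B_i$, and let $N$ and $N'$ be the old and new $S$-counts. Put
$$\Delta=n\big(P_S(\rho_{(k)})-P_S(\rho')\big)=\mathcal O(\mu_S/k).$$

Condition on $W_i$, its $k$ old neighbors and $W_n$. Up to $O(1)$, $N-N'$ is the binomial number of points outside $B_i$ whose $S$-distance lies in $[\rho',\rho_{(k)})$. The ball $B_i$ holds a fraction $O(\rho_{(k)})$ of the mass of this shell, because it restricts at least one further coordinate. By (3), the binomial mean is $\Delta(1+\mathcal O(r))$. Its fluctuation is $\mathcal O(\sqrt{\mu_S/k})$. Therefore
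$$N-N'=\Delta+\mathcal O(\sqrt r\,\mu_S/k).$$
Lemma 5 at the radii $\rho_{(k-1)}$ and $\rho_{(k)}$ also gives
$$\psi(N+1)-\psi(N'+1)=\frac{N-N'}{\mu_S}\big(1+\mathcal O(k^{-1/2})\big),$$
$$\log\frac{P_S(\rho_{(k)})}{P_S(\rho')}=\frac{\Delta}{\mu_S}\big(1+\mathcal O(k^{-1/2})\big).$$
So $M_{S,i}$ changes by $\mathcal O(a)$, where $a=(\sqrt r+k^{-1/2})/k$. Note also that $1/(N+1)=\mathcal O(r/k)=\mathcal O(a)$.

If $W_n\notin B_i$, the change in $M_{S,i}$ is exactly the $i$-th summand of $T_S(W_n)$. Hence
$$F-F^-=M_{S,n}+T_S(W_n)+\sum_{i:W_n\in B_i}\mathcal O(a).$$
With $c_F=1$, Lemmas 5 and 8 and (6) give the required bound.

*Step 3: linearizing the joint term.* Put $x_i=(n-1)P(W_i,\rho_i)/k$. Up to a constant,
$$M_{XYZ,i}=\varphi(x_i)-(x_i-1),\qquad \varphi(x)=x-1-\log x.$$
Since $\varphi(1)=\varphi'(1)=0$, the new summand $\varphi(x_n)$ is $\mathcal O(1/k)$, and each affected summand changes by $\mathcal O(k^{-3/2})$. By (6), $\operatorname{Var}\sum_i\varphi(x_i)\lesssim n/k$.

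*Step 4: the in-degree identity.* Let $A_j$ be the number of points that have $W_j$ among their $k$ nearest neighbors, so that $\sum_jA_j=nk$. Let $\mathbb E_j$ denote integration over $W_j$ alone, and put $g_j=A_j-\mathbb E_jA_j$.

The quantity $\mathbb E_jA_j$ is the total mass of the $k$-NN balls after $W_j$ is deleted. Writing $U_{i,(l)}$ for the mass of the $l$-NN ball of $W_i$,
$$\sum_j\mathbb E_jA_j=\sum_i\big[(n-1-k)U_{i,(k)}+kU_{i,(k+1)}\big].$$
It follows that
$$\sum_i(x_i-1)=-\frac1k\sum_jg_j-\sum_i\big(U_{i,(k+1)}-U_{i,(k)}\big).\tag{7}$$
The last sum is $\mathcal O(1)$.

For the first sum we use a leave-one-out argument in the style of Rogers and Wagner (1978). As $A_n=kT_{XYZ}(W_n)$, Lemma 8 gives $\mathbb Eg_1^2\lesssim k^2(1/k+\eta)$. Let $A_1'$ be the in-degree of $W_1$ in the sample without $W_2$. The $\mathbb E_j$ are commuting orthogonal projections, so
$$|\mathbb Eg_1g_2|\le\|(1-\mathbb E_1)(1-\mathbb E_2)A_1\|_2^2\le\mathbb E(A_1-A_1')^2.$$
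By (7), it remains to prove
$$\mathbb E(A_1-A_1')^2\lesssim(k/n)(1+kr).\tag{8}$$

*Step 5: proof of (8).* Let $B_i$ now denote the $k$-NN balls in the sample without $W_2$, and let $U_i$ be their masses. Let $\mathcal J$ be the set of $i$ whose $k$-th neighbor in that sample is $W_1$. Inserting $W_2$ adds an edge into $W_1$ with probability $k/(n-1)$. It removes $\sum_{i\in\mathcal J}\mathbf 1\{W_2\in B_i\}$ such edges.

Call $i$ *good* if $B_i$ lies inside the cube and $U_i\le2k/n$, and *bad* otherwise. We have $|\mathcal J|\le2^dk$, and every point has exactly one $k$-th neighbor. By Cauchy–Schwarz and exchangeability, the bad part of the sum has second moment at most
$$2^dk\,\mathbb E[U_3\mathbf 1\{3\text{ is bad}\}]\lesssim k\cdot\frac kn\Big(r+\frac1k\Big).$$
Here we used that $U_3$ is independent of $W_3$ and that $B_3$ has radius $O(U_3^{1/d})$.

The good part has second moment at most $(2k/n)\mathbb EJ^2$, where $J$ counts the good elements of $\mathcal J$. Exchangeability gives $\mathbb EJ\le1$. Let $\mathcal V$ be the set of $v$ whose ball of radius $\|v-W_1\|$ lies inside the cube and contains $k-2$ or $k-1$ of the points $W_5,\dots,W_n$. If $3$ and $4$ are both good elements of $\mathcal J$, then $W_3,W_4\in\mathcal V$. Thus
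$$\mathbb EJ^2\le1+\Lambda^2n^2\,\mathbb E\operatorname{vol}(\mathcal V)^2.$$

Along a ray $v=W_1+t\theta$ with $\|\theta\|=1$, these balls are nested. While they lie inside the cube, their mass has derivative at least $ct^{d-1}$. So $\int\mathbf 1_{\mathcal V}(W_1+t\theta)\,t^{d-1}\mathrm dt$ is stochastically bounded by a constant times the sum of two uniform spacings, which is $\mathcal O(1/n)$. Integrating over $\theta$ with Minkowski's inequality gives $\operatorname{vol}(\mathcal V)=\mathcal O(1/n)$. Hence $\mathbb EJ^2\lesssim1$, which proves (8). ∎

### A.4 Summing over clusters

Condition on the labels. For a cluster $z$ of size $n_z\ge1$, put
$$r_z=(k/n_z)^{1/d},\qquad \eta_z=Lr_z^s,\qquad R_z=\sum_{i\in z}(\xi_i-\iota_i).$$
We claim that, whatever the size of the cluster,
$$|\mathbb ER_z|\lesssim n_z\eta_z^2,\qquad \operatorname{Var}R_z\lesssim n_z/k+(n_z\eta_z^2)^2.\tag{9}$$

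If $\eta_z$ is small, this follows from Lemmas 7 and 9. Indeed, either $\eta_z\le1/k$, or $1/n_z=r_z^d/k\le\eta_z^3$ because $d\ge2$.

Otherwise it suffices to show $\mathbb E\xi_i^2\lesssim1$. For small $r_z$, this follows from (2) and Lemma 5. For the remaining $r_z$, either $\xi_i=0$ or $|\xi_i|\le2(\psi(n_z)-\psi(k))\lesssim1$.

The clusters are independent. Since $2s\le d$, concavity gives $\sum_zn_z\eta_z^2\le nL^2(km/n)^{2s/d}$. Summing (9) proves Theorem 1. ∎

**Proof of the remark.** Almost surely, the closed-ball count is $N_{S,i}+1$ for $S=XYZ$, and it is $N_{S,i}$ or $N_{S,i}+1$ otherwise. The local terms thus differ by at most $\sum_{S\text{ proper}}1/N_{S,i}$. By Lemma 5 and $N_{S,i}\ge k-1$, this is $\mathcal O(r_z^{\min(d_X,d_Y)}/k)$. Sum over clusters by concavity as above. ∎

## B Proof of Theorem 2

The levels follow from Theorem 1 with Chebyshev's inequality, and from exchangeability within clusters.

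In each cluster, $q=pe^{-\iota}$ is a probability density and $\iota$ is bounded. Hence $I=\mathbb E(\iota+e^{-\iota}-1)\asymp\mathbb E\iota^2$, and Theorem 1 gives
$$\mathbb E(\hat I_k-I)^2\lesssim\tau^2+I/n.\tag{10}$$
Since $I\lesssim1$, we may assume $\tau\le\min(1,I)$. Then $km\le n$, $1/n\le\tau$ and $m/(nk)\le\tau$. By (10), $\Pr(\hat I_k\le I/2)\lesssim\tau/I$. This settles the first test if its critical value is at most $I/2$. Otherwise the claimed bound is trivial.

Now let $d_Z=0$ and condition on the labels. In a cluster of size $N$, with mutual information $I_z$, put $h=p/q$, where $q=p_Xp_Y$. Relative to $q^{\otimes N}$, the permuted sample has density
$$\mathcal L=\frac1{N!}\sum_\pi\prod_ih(x_i,y_{\pi(i)}).$$

We use the standard cycle calculation for such mixtures (compare Han and Niles-Weed 2024). Let $1,\lambda_1,\lambda_2,\dots$ be the squared singular values of the Markov operator with kernel $h$. Then $\sum_j\lambda_j=\int(h-1)^2q\lesssim I_z$. Also $\lambda_j\le1-\Lambda^{-3}$, because $h\ge\Lambda^{-3}$. Integrating along cycles,
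$$\mathbb E_q\mathcal L^2=\frac1{N!}\sum_\pi\ \prod_{\text{cycles }\gamma\text{ of }\pi}\Big(1+\sum_j\lambda_j^{|\gamma|}\Big).$$
This is the coefficient of $x^N$ in $(1-x)^{-1}\prod_j(1-\lambda_jx)^{-1}$. It is therefore at most $\prod_j(1-\lambda_j)^{-1}\le1+CI_z$.

Let $F_z=\sum_{i\in z}\xi_i$. Under a maximal coupling of the permuted sample with a sample from $q^{\otimes N}$, the two values of $F_z$ differ in $L^1$ by at most
$$\mathbb E_q\big[|F_z-\mathbb E_qF_z|\,|\mathcal L-1|\big]\lesssim\sqrt{I_z\operatorname{Var}_qF_z}.$$
The density $q$ satisfies our assumptions with constants $\Lambda^2$ and $2\Lambda L$, and it has $\iota=0$. Apply Theorem 1 and (9) to it. Using $I_z\lesssim1$ and $\mathbb E\sum_zn_zI_z=nI$,
$$\mathbb E|\hat I_k^\pi|\lesssim\tau+\frac1n\,\mathbb E\sum_z\sqrt{n_zI_z/k}\le\tau+\sqrt{\frac{mI}{nk}}\lesssim\sqrt{\tau I}.$$
By Markov's inequality, the p-value exceeds $\alpha$ with probability at most
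$$\Pr(\hat I_k\le I/2)+\alpha^{-1}\Pr(\hat I_k^\pi\ge I/2)\lesssim\alpha^{-1}\sqrt{\tau/I}.\qquad∎$$

## C Proof of Theorem 3

The positive part of (a) follows from (10) with $t_n=\epsilon_n/2$. For the lower bounds, take equally likely labels, and let $P_0$ be the null law with $p\equiv1$.

**A family of alternatives.** We use the method of Ingster (1987). Fix a smooth nonzero function $\chi$ with $|\chi|\le1$, supported in the open cube and odd in each of $x_1-\frac12$ and $y_1-\frac12$. Divide the cube into cells of side $h$. In every cell of every cluster, add to the uniform density a rescaled copy of $\pm a\chi$, with independent random signs.

For small $a$, all proper marginals are uniform and $I\asymp a^2$. The $s$-Hölder constant is $O(ah^{-s})$. The likelihood ratio $\mathcal L$ of the mixture satisfies
$$\mathbb E_0\mathcal L^2=\mathbb E\Big(1+\frac{a^2h^d\|\chi\|_2^2}{m}\sum_{j=1}^{mh^{-d}}\varepsilon_j\Big)^n\le\exp\Big(\frac{n^2a^4h^d}{2m}\Big),\tag{11}$$
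where the $\varepsilon_j$ are independent fair signs. If (11) stays bounded, then events with vanishing null probability also have vanishing probability under the mixture.

**Part (b).** Take $h\asymp(m/n^2)^{1/(4s+d)}$ and $a=ch^s$. The alternatives lie in $\mathcal P$ and have $I\asymp\epsilon^*$, while (11) is bounded. So no test detects $o(\epsilon^*)$. The condition on $m$ means $k^*\ge1$, and substitution gives $\tau\asymp\epsilon^*$.

**Part (a), lower bound.** Put $\sigma=(nk)^{-1/2}$ and, from here on, $r=(km/n)^{1/d}\to0$. After passing to a subsequence, one of two cases holds.

*Case 1: $r^{2s}=O(\sigma)$.* Fix a large $K$, and take $a^2=K\sigma$ and $h\sim\sqrt K\,r$. These auxiliary laws need not lie in $\mathcal P$. We apply (10) to them with exponent 1 and Lipschitz constant $\max(1,Ca/h)$. The corresponding $\tau$ is
$$O(\sigma+r^2+a^2r^2/h^2)=O(\sigma),$$
with a constant independent of $K$. Thus $\hat I_k>cK\sigma$ with probability at least $1/2$ under each of these laws.

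The bound (11) stays finite, because $n^2\sigma^2r^d/m=1$. Hence $\liminf P_0(\hat I_k>cK\sigma)>0$ for every large $K$. A vanishing type I error therefore forces $t_n/\sigma\to\infty$.

Now take $h=1$ and $a^2=\sigma$. For large $n$, this law lies in $\mathcal P$ and has $I\ge\epsilon_n$. By (10), $\hat I_k=O_P(\sigma)$, so the power tends to zero.

*Case 2: $\sigma=o(r^{2s})$.* Fix a smooth nonzero $\chi_1$ supported in the open cube, even in $x_1-\frac12$ and odd in $y_1-\frac12$. In every cluster use
$$p=1+a\phi,\qquad \phi(w)=\chi_1(w)\sin\big(\omega(x_1-\tfrac12)\big),\qquad \omega=3\pi/r,\qquad a=c_1r^s.$$
Choose $c_1$, depending only on $d$, so that the Hölder constant is at most one. All proper marginals are uniform, and $I\asymp r^{2s}$.

Let $\bar\phi(w,t)$ be the ball average of $\phi$, and let $\kappa(\theta)=\sin\theta/\theta$. For $t\asymp r$, balls meeting the support of $\phi$ lie inside the cube. Uniformly in this range, with $\theta=\omega t$,
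$$\bar\phi=\kappa(\theta)\phi+O(r),\qquad t\,\partial_t\bar\phi=\theta\kappa'(\theta)\phi+O(r),\qquad \int\bar\phi(w,t)\,\mathrm dw=0.$$
For $u\asymp r^d$, put $t=u^{1/d}/2$. On the relevant balls, $r_u=t\,(1+a\bar\phi(w,r_u))^{-1/d}$. Hence
$$\bar\phi(w,r_u)=\bar\phi(w,t)-\frac ad\,\theta\kappa\kappa'\phi^2+o(a).$$
Expanding $\Phi(u)=\int(1+a\phi)\log(1+a\bar\phi(w,r_u))$ gives
$$\Phi(u)=a^2\|\phi\|_2^2\Big(\kappa-\frac{\kappa^2}2-\frac{\theta\kappa\kappa'}d+o(1)\Big).$$
At $u=r^d$ we have $\theta=3\pi/2$, $\kappa=-2/(3\pi)$ and $\theta\kappa'=-\kappa$. Since $d\ge2$, the bracket is at most $-2/(3\pi)+o(1)$. By continuity, there is a fixed $\delta\in(0,1)$ such that $\Phi(u)\le-cr^{2s}$ whenever $|u/r^d-1|\le\delta$ and $n$ is large.

The cluster of the first point has size $N\sim1+\mathrm{Bin}(n-1,1/m)$. Suppose first that $|Nm/n-1|\le\delta/4$. The beta variable of Lemma 7 then falls outside the above range of $u$ with probability $O(1/k)$. Lemma 6 gives $|\Phi(u)|\lesssim r^{2s}+u^{2s/d}$ for all $u$. So Lemma 7 and Cauchy–Schwarz give
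$$\mathbb E[\xi_1\mid N]\le(-c+Ck^{-1/2})\,r^{2s}.$$

The other values of $N$ have vanishing probability. By (9), $|\mathbb E[\xi_1\mid N]|\lesssim r^{2s}+(k/N)^{2s/d}$, which has $L^2$ norm $O(r^{2s})$. These values therefore contribute $o(r^{2s})$. For $k_0$ large, we conclude that $\mathbb E\hat I_k\le-c'r^{2s}$ for some $c'>0$.

Under $P_0$, Lemma 7 gives $\mathbb E\hat I_k=0$. Under both laws the variance is $O(r^{4s})$, by (10). By Cantelli's inequality, the null probability of $\{\hat I_k>-c'r^{2s}/2\}$ is bounded away from zero, and so is the alternative probability of its complement. No choice of $t_n$ makes both errors vanish. ∎

## D Proof of Theorem 4

Take equally likely labels independent of $(X,Y)$, and put $u=k_c$. Let $(X,Y)$ have density
$$p_a=1+a\,\partial_x\partial_yH,\qquad H\in C_c^\infty((0,1)^2),$$
with $|a|$ small. Both marginals are uniform. Write $\Phi_a$ for the function $\Phi$ of this density.

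**Limits of the statistics.** Each listed preprocessing, followed by a fixed affine map common to both coordinates, moves all sample points by $o_P(1)$ uniformly. The estimators are invariant under that affine map.

So in each cluster the empirical law converges to $p_a$, uniformly over open and closed rectangles. After permutation, the rectangle counts are hypergeometric, and the empirical law converges in the same sense to the uniform law.

Moreover, $k/n_z\to u$. The mass $P(w,t)$ is jointly continuous and strictly increasing in $t$ until it reaches one. Hence the radii converge uniformly, and so do the normalized counts. For either counting convention,
$$\hat I_k\to\Phi_a(u),\qquad \hat I_k^\pi\to\Phi_0(u)=0$$
in probability. It remains to find $H$ and $a$ with $\Phi_a(u)<0$.

**The first-order term.** For $w=(x,y)$, let $t=t(w)$ be the radius at which the ball around $w$, intersected with the unit square, has area $u$. Extend $H$ by zero. As $a\to0$,
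$$\Phi_a(u)=\frac au\int\big[H(x+t,y+t)+H(x-t,y-t)-H(x-t,y+t)-H(x+t,y-t)\big]\mathrm dw+o(a).$$
Write this integral as $\int H\,\mathrm d(\nu_+-\nu_-)$. Here $\nu_+$ and $\nu_-$ are the sums of the images of Lebesgue measure under the first two and the last two corner maps. We show that they differ on the arc
$$\Gamma=\{(b_1,b_2)\in(0,1)^2:b_1b_2=u\}.$$

For $w$ near the origin, the clipped ball is $[0,x+t]\times[0,y+t]$, and its upper right corner lies on $\Gamma$. Thus $\nu_+(\Gamma)>0$.

An upper left corner lies on the anti-diagonal line through $w$, and that line meets $\Gamma$ at most twice. The squares with a given upper left corner $(b_1,b_2)$ are nested. Their clipped area increases strictly until it reaches $(1-b_1)b_2$. So a point of $\Gamma$ with $b_1\ne\frac12$ is the upper left corner for at most one $w$. By Fubini's theorem, the set of $w$ whose upper left corner lies on $\Gamma$ is null. Lower right corners are symmetric, so $\nu_-(\Gamma)=0$.

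Therefore $\nu_+\ne\nu_-$ on the open square, and some smooth $H$ has $\int H\,\mathrm d(\nu_+-\nu_-)\ne0$. For small $a$ of the opposite sign, $\Phi_a(u)<0$. Since $p_a\not\equiv1$ has uniform marginals, $I>0$. ∎
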